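# How Small Can the Splitting Threshold of an Oblique-axis Regression Tree Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The oblique-axis regression tree (ORT) of Basak, Roy and Mukherjee is not pruned and has no minimum leaf size. A threshold on the impurity gain is its only protection against noise. Such thresholds are usually analysed at a level so high that noise never causes a split. We ask what happens below that level. For images with $n\times n$ pixels, we prove that splits caused by noise cannot sustain themselves. Consequently, a tree that splits whenever the sum of squares falls by a large *fixed* multiple of the noise variance is consistent for every piecewise continuous image and satisfies a finite-sample oracle inequality. The globally optimal tree with the same penalty is inconsistent. For the original normalized threshold $r_n\to0$, we show that a flat region darker or brighter than its surroundings is denoised if and only if $n^2r_n\to\infty$. If $n^2r_n\to0$, the estimator returns the noisy image.

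## 1 Introduction

A regression tree has to decide when to stop. The classical procedure of Breiman et al. (1984) grows a large tree and then prunes it. Basak, Roy and Mukherjee (2025), hereafter BRM, take a simpler route to jump-preserving image denoising. They cut each node along the best straight line, and stop when the impurity gain per pixel is at most $r_n$. They suggest that taking $r_n$ too small costs only computing time.

There is reason to expect a much higher cost. On a blank image, the best split of the root lowers the sum of squares by an amount that diverges with $n$. A small threshold therefore lets noise split the root. Each cut creates new corners, which offer new opportunities to cut, so the first false split might start a cascade that ends in single pixels. In this paper, we ask whether it does, and how small the threshold can be before the estimator fails.

### 1.1 Literature review on related stopping rules

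The theory of greedy oblique trees controls overfitting by limiting the depth or the number of leaves, or by pruning (Cattaneo, Chandak and Klusowski, 2024; Zhan, Liu and Xia, 2022). The closest work on threshold stopping is that of Xu, Cai and Tan (2026). Under structural conditions, they obtain locally adaptive rates for axis-parallel trees with a sum-of-squares threshold of order $\log N$, where $N$ is the sample size. Binary segmentation is also analysed with diverging thresholds (Fryzlewicz, 2014). These thresholds are chosen so that noise alone causes no split.

In penalized least squares, a constant penalty per parameter suffices when there are only $C^m$ models of size $m$, as for dyadic trees. Richer collections generally require a logarithmic factor (Birgé and Massart, 2007). Oblique trees form such a richer collection. We know of no consistency theorem for trees stopped by a threshold that noise exceeds with probability tending to one.

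### 1.2 Contributions of this paper

We prove an inequality, valid for all planar oblique trees simultaneously, that bounds the number of splits in terms of those in which the noise is small. It has two consequences. First, a constant threshold on the sum of squares gives consistency for all piecewise continuous images. Second, the rule of BRM works on flat regions of the kind described in the abstract exactly when $n^2r_n\to\infty$, with no logarithmic or iterated logarithmic factor.

The guiding analogy is with the slow points of Brownian motion (Kahane, 1974; Davis, 1983). Unusually large increments occur at every scale, yet they fail to cover the line. In the plane, cells have arbitrary shapes and directions, and we use a coding argument based on the scarcity of crossing-free configurations.

### 1.3 Organization of this paper

Section 2 describes the estimators and Section 3 states the results. Section 4 applies them to image denoising, and Section 5 concludes. All proofs are in Appendix A.

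## 2 Methodology

Let $\Omega=[0,1]^2$, $n\ge2$ and $N=n^2$. We observe
$$w(z)=f(z)+\varepsilon(z),\qquad z\in\mathcal D_n=\{1/n,2/n,\dots,1\}^2 .$$
For a function $g$ and a set $A$ of pixels, write $g[A]=\sum_{z\in A}g(z)$ and $\bar g_A=g[A]/|A|$. Put $\|g\|^2=N^{-1}\sum_{z\in\mathcal D_n}g(z)^2$.

### 2.1 Recursive partitioning of the data

A *cell* is a nonempty intersection of $\mathcal D_n$ with a convex set. A *split* $s=(P,L,R)$ divides a cell $P$ by a line into cells $L$ and $R$, labelled so that $|L|\le|R|$. Define
$$Z_s(g)=\sqrt{\frac{|L||R|}{|P|}}\,(\bar g_L-\bar g_R)=\sqrt{\frac{|P|}{|L||R|}}\,\big(g[L]-|L|\bar g_P\big).\tag{2.1}$$
The split lowers the residual sum of squares by $Z_s(w)^2$. The impurity gain of BRM is $Z_s(w)^2/|P|$. Let $Z_P^*(g)$ be the maximum of $|Z_s(g)|$ over the splits of $P$, and zero if $|P|=1$.

A *tree* $T$ is obtained from the root $\mathcal D_n$ by repeated splitting. It has $|T|$ leaves, and $g_T$ denotes $g$ averaged over each leaf. We write $T'\preceq T$ if $T'$ is a pruned subtree of $T$. The functionals $Z_s$ belonging to one tree are orthonormal for the Euclidean inner product on $\mathbb R^N$.

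### 2.2 The estimator and two stopping rules

The ORT always uses a split attaining $Z_P^*(w)$, with ties broken by any fixed rule. Its estimate is $\hat f_n=w_T$. We consider two stopping rules.

* **Normalized rule (BRM).** Split $P$ if and only if $Z_P^*(w)^2>r_n|P|$.
* **Unnormalized rule.** Split $P$ if and only if $Z_P^*(w)^2>\lambda_n\sigma^2$, where $\sigma^2$ is the noise variance.

The second is the usual minimum impurity decrease rule.

## 3 Statistical Properties

Theorem 3.1 is the basic inequality. Theorem 3.2 and Corollary 3.3 treat the unnormalized rule, and Theorems 3.6 and 3.7 treat the normalized rule.

**Notation and assumptions.** Area is denoted by $\mu$. We assume B1 throughout, and B2 where stated.

* **B1:** The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.
* **B2:** $f$ is bounded and continuous almost everywhere on $\Omega$.

A split has *scale* $j$ if $2^j\le|L|<2^{j+1}$. It is *$\tau$-quiet* if $|Z_s(\varepsilon)|\le\tau\sigma$. For a given tree, $m_j$ is the number of splits of scale $j$, and $q_j$ is the number of these that are $\tau$-quiet.

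**Theorem 3.1.** *For every $\theta\in(1/3,1)$ there is a constant $\tau=\tau_\theta$ such that the following holds for all $n$ and all $a\ge1$. With probability at least $1-e^{-a}$, every tree satisfies*
$$\max_j2^{\theta j}m_j\le\max\Big\{aN^\theta,\ 2\max_j2^{\theta j}q_j\Big\}.\tag{3.1}$$

In particular, a tree with no quiet splits has $O(aN^\theta)$ leaves, however its splits are chosen. To allow for a signal, define
$$\rho(T)=\min_{T'\preceq T}\Big\{\frac{\|f-f_{T'}\|^2}{\sigma^2}+\frac{|T'|}{N}\Big\}.$$
The expression in braces is the risk, in units of $\sigma^2$, of averaging over the leaves of $T'$ when $T'$ is fixed in advance.

**Theorem 3.2.** *For every $\gamma\in(0,2/3)$ there are constants $\Lambda_\gamma$ and $C_\gamma$ such that the following holds for every $f$ and $n$. With probability at least $1-98/N$, every tree $T$ whose splits all satisfy $Z_s(w)^2>\Lambda_\gamma\sigma^2$ obeys*
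$$\frac{\|w_T-f\|^2}{\sigma^2}+\frac{|T|}{N}\le C_\gamma\big(\rho(T)+\rho(T)^\gamma\big).$$

The theorem also covers axis-parallel splits and approximate searches. On a blank image it gives an error of order $N^{-\gamma}$. For the ORT, the minimum defining $\rho(T)$ includes the trees obtained from all larger thresholds.

**Corollary 3.3.** *Assume B2, and use the unnormalized rule with $\Lambda_{1/2}\le\lambda_n=o(N)$. Then $\mathbb E\|\hat f_n-f\|^2\to0$. In particular, one constant $\lambda$ gives consistency for all such images.*

**Remark 3.4.** Let $f=0$ and $\sigma=1$, and fix $\lambda$. The maximum of $Z_s(w)^2$ over vertical splits of the root is asymptotic to $2\log\log n$ in probability (Yao and Davis, 1986). So false splits do occur, with probability tending to one.

Moreover, the tree minimizing $N\|w-w_T\|^2+\lambda|T|$ is inconsistent. Indeed, let $k$ pixels have $\varepsilon^2>2\lambda+1$. Parallel cuts in a generic direction isolate them using at most $2k+1$ leaves. Comparison with this tree shows that the minimizer has $N\|w_T\|^2\ge k-\lambda$, and $k/N$ has a positive limit.

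**Remark 3.5.** The proofs of Theorems 3.1 and 3.2 apply when the root is any fixed cell with $N$ pixels. In that generality the exponents $1/3$ and $2/3$ cannot be improved. The lattice region $\{x^2\le y\le k^2\}$ has $N\asymp k^3$ points and $2k+1$ extreme points. With $f=0$, cut off one at a time the extreme points at which the noise exceeds a large constant. With probability tending to one, this gives at least $cN^{1/3}$ splits, all above any prescribed constant threshold.

We turn to the normalized rule. The first result needs no assumption on $f$.

**Theorem 3.6.** *Use the normalized rule, fix $\eta>0$, and let $p_n=\mathbb P\big(\max_{z\in\mathcal D_n}|\hat f_n(z)-w(z)|\le\eta\big)$.*

1. *If $n^2r_n\to0$, then $p_n\to1$.*
2. *If $n^2r_n\le K\sigma^2$, then $\liminf p_n\ge c_K>0$.*

*Both statements also hold along subsequences.*

Call a set $\Gamma\subset\Omega$ of positive area a *plateau* of $f$ if the following hold.

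* **(a)** $f$ equals a constant $f_0$ on $\Gamma$. For some $b>0$ and some open set $G\supset\bar\Gamma$, either $f\ge f_0+b$ throughout $(G\cap\Omega)\setminus\Gamma$, or $f\le f_0-b$ throughout that set.
* **(b)** Every point of the plane outside the interior of $\Gamma$ is the apex of an open circular sector, of fixed radius and angle, that is disjoint from $\Gamma$.

Condition (b) holds for convex sets and Lipschitz domains.

**Theorem 3.7.** *Assume B2, let $\Gamma$ be a plateau of $f$, and use the normalized rule with $r_n\to0$. Then*
$$\mathbb E\|(\hat f_n-f)\mathbb I_\Gamma\|^2\to0\quad\Longleftrightarrow\quad n^2r_n\to\infty .$$

## 4 An Application: Image Denoising

Consider finitely many disjoint closed objects with Lipschitz boundaries. Suppose each has constant intensity and is brighter than a constant background. The triangle test image of BRM is an example. The objects and the background are all plateaus, so Theorem 3.7 gives the following.

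**Corollary 4.1.** *For such an image, the estimator of BRM with $r_n\to0$ is consistent in mean squared error if and only if $n^2r_n\to\infty$.*

Thus $r_n=n^{-2}\log\log\log n$ works, although at this threshold a blank image is split with probability tending to one.

On the other hand, assumption A8 of BRM requires $\sum_n\sqrt{r_n}<\infty$, which forces $\liminf n^2r_n=0$. By Theorem 3.6, the planar algorithm then reproduces the noise along a subsequence. So does its locally weighted version, because that version averages only within leaves. The analysis of BRM also postulates that the trees for successive $n$ are nested, which the algorithm does not guarantee. We do not use that postulate.

## 5 Concluding Remarks

A stopping threshold need not prevent false splits. In the plane, a large constant already keeps them from multiplying. A top-down tree must justify every cut separately, whereas a globally optimized tree can pay for useless cuts with later gains.

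Our constants are not explicit, and we do not know the smallest admissible $\lambda$. Theorem 3.7 does not cover a region bordered by both darker and brighter regions, although Corollary 3.3 does. The proofs use planar geometry in an essential way, and the question remains open in higher dimensions.

## Appendix A

We take $\sigma=1$. The positive constants $C$ and $c$ may change from line to line. They may depend on $\theta$ and $\gamma$, and in Section A.6 on $f$ and $\Gamma$, but never on $n$. By (2.1), for every half-plane $H$,
$$\Big|\sum_{z\in P\cap H}(g(z)-\bar g_P)\Big|\le\tfrac12|P|^{1/2}Z_P^*(g).\tag{A.1}$$

Call sets *separated* if their convex hulls are pairwise disjoint. Disjoint nodes of a tree are separated. We use the following known facts.

* **Crossing-free partitions.** A set of $v$ points in general position spans at most $10^{13v}$ crossing-free straight-line graphs (Ajtai et al., 1982). Hence any $v$ planar points have at most $10^{13v}$ partitions into separated blocks: perturb the points slightly and join each block by a monotone path.
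* **Gaussian maxima** (Boucheron, Lugosi and Massart, 2013). Let $\mathcal U\ni\emptyset$ be a class of pixel sets of size at most $u$, and let $W=\max_{U\in\mathcal U}|\varepsilon[U]|$. Then $\mathbb P(W\ge\mathbb EW+x)\le e^{-x^2/(2u)}$. Dudley's bound gives $\mathbb EW\le C\int_0^{\sqrt u}\sqrt{\log\mathcal N(x)}\,dx$, where $\mathcal N$ is the covering number for the metric $|U\triangle U'|^{1/2}$.

### A.1 Preliminary lemmas

The first lemma combines the lattice reduction of Bárány and Pach (1992) with a count of convex chains in the manner of Valtr (1995).

**Lemma 1.** *Keep each pixel of a cell $P$ independently with probability $p$. The expected number of vertices of the convex hull of the kept pixels is at most $C_0(1+p|P|)^{1/3}$, where $C_0\ge1$ is absolute.*

*Proof.* Rescale the grid to $\mathbb Z^2$. We may assume that $P$ is not collinear. Choose a lattice basis minimizing the height $h\ge1$ of $\operatorname{conv}P$, and let $\ell$ be the length of its longest horizontal chord. Its area is at least $\ell h/2$, and at most $|P|$ by Pick's formula.

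After an integer shear, a segment from a lowest to a highest point has horizontal extent at most $h/2$. The width $d$ is then at most $2\ell+h/2$. Minimality gives $h\le d$, so $d\le4\ell$. Thus $P$ lies in a lattice box with $(d+1)(h+1)\le32|P|$ points.

Let $v\ge2$. The box contains at most $(32|P|)^v/v!^2$ sequences of $v$ points that increase strictly in both coordinates. If such a sequence is strictly convex, permuting its increments gives $(v-1)!$ distinct increasing sequences, and it can be recovered from each by sorting. So there are at most $v(32|P|)^v/v!^3$ strictly convex increasing sequences.

A convex polygon with at least $4v$ vertices contains such a sequence, up to one of four reflections. The probability of at least $4v$ vertices is therefore at most $4v(32e^3p|P|/v^3)^v$. This is at most $4v2^{-v}$ once $v^3\ge64e^3p|P|$. Summing over $v$ proves the lemma. ∎

For a set $V$ of pixels and real numbers $M\ge1$ and $u>0$, let $\mathcal U(V,M,u)$ be the class of sets $U\subset V$ with $|U|\le u$ that are unions of at most $M$ separated cells. The next lemma says that such a set can be guessed from inside, at a cost that does not involve $n$.

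**Lemma 2.** *Let $0<\delta\le1$. There is a random set $A$, whose law depends only on $(V,M,u,\delta)$, such that for every $U\in\mathcal U(V,M,u)$,*
$$\mathbb P\big(A\subset U,\ |U\setminus A|\le\delta u\big)\ge\exp\Big\{-CM\delta^{-1/2}\log\frac{2+|V|/u}{\delta}\Big\}.$$

*Proof.* Put $t=(8C_0/\delta)^{3/2}$, $p=\min(1,Mt/u)$ and $v=8C_0Mt^{1/3}$. Form $S$ by keeping each pixel of $V$ independently with probability $p$. Choose uniformly among all pairs consisting of a subset of $S$ of size at most $v$ and a partition of it into separated blocks. Let $A$ be the set of pixels in the convex hulls of the blocks.

Fix $U$, a union of separated cells $P_i$. Let $X$ be the set of vertices of the polygons $\operatorname{conv}(S\cap P_i)$, and let $A^*\subset U$ be the set of pixels in these polygons. By Lemma 1 and Hölder's inequality,
$$\mathbb E|X|\le C_0M^{2/3}(M+pu)^{1/3}\le v/4 .$$

We now use Efron's (1965) argument. A pixel $z\in P_i$ outside $\operatorname{conv}((S\cap P_i)\setminus\{z\})$ belongs to $X$ if it is kept, and to $U\setminus A^*$ otherwise. The other pixels of $P_i$ belong to neither set. Hence $\mathbb E|U\setminus A^*|=(p^{-1}-1)\mathbb E|X|\le\delta u/4$.

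By Markov's inequality, with probability at least $1/4$,
$$|X|\le v,\qquad|U\setminus A^*|\le\delta u,\qquad|S|\le4Mt|V|/u=4v|V|/(\delta u).$$
On this event one of the available pairs gives $A=A^*$. There are at most $\big(10^{13}e(1+|S|/v)\big)^v$ pairs. Since $v=CM\delta^{-1/2}$, the result follows. ∎

**Lemma 3.** *We have*
$$\mathbb E\max_{U\in\mathcal U(V,M,u)}|\varepsilon[U]|\le C\sqrt{Mu\log(2+|V|/u)}.\tag{A.2}$$
*For $a\ge1$, with probability at least $1-e^{-a}$, for all $M\ge1$ every union $U$ of $M$ separated cells satisfies*
$$|\varepsilon[U]|\le C\sqrt{(M+a)|U|\log(2N/|U|)}.\tag{A.3}$$

*Proof.* If $|U\triangle U'|>2\delta u$, the events in Lemma 2 for $U$ and $U'$ are disjoint. Therefore
$$\log\mathcal N(\sqrt{2\delta u})\le CM\delta^{-1/2}\log\big((2+|V|/u)/\delta\big).$$
Dudley's integral converges and gives (A.2).

Now take $V=\mathcal D_n$ and $u=2^{-l}N$. The maximum exceeds its mean by $\sqrt{6(M+a)(l+1)u}$ with probability at most $e^{-3(M+a)(l+1)}$. Summing over integers $M\ge1$ and $l\ge0$ gives (A.3). ∎

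**Lemma 4.** *For each $\psi\in C_c^\infty(\mathbb R^2)$ there is a constant $C_\psi$ such that $|\int\psi\,d\kappa|\le C_\psi\sup_H|\kappa(H)|$ for every finite signed measure $\kappa$, where $H$ ranges over half-planes. The same constant serves for every invertible affine image of $\psi$.*

*Proof.* Fourier inversion in polar coordinates gives $\psi(z)=\int\phi_\omega(\omega\cdot z)\,d\omega$ over unit vectors $\omega$. Here $\phi_\omega$ vanishes at infinity and has Fourier transform proportional to $|t|\hat\psi(t\omega)$. The function $t|t|\hat\psi(t\omega)$ and its derivative are bounded in $L^2(\mathbb R)$, uniformly in $\omega$. So $\phi_\omega'$ is uniformly bounded in $L^1(\mathbb R)$. Thus $\psi$ is an integral of indicators of half-planes with finite total weight. Affine maps preserve half-planes. ∎

### A.2 Proof of Theorem 3.1

Let $2^J\le N<2^{J+1}$. Every split has scale less than $J$. Suppose a tree violates (3.1). Choose $j$ maximizing $2^{\theta j}m_j$, put $m=m_j$, and say that the tree has *type* $(j,m)$. Then $m>a(N/2^j)^\theta$, and more than $m/2$ splits of scale $j$ are not quiet.

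Fix such a pair $(j,m)$. We bound the probability that a violating tree of this type exists. For $0\le i\le J$, put
$$M_i=m2^{-\theta(i-j)},\qquad u_i=2^{i+1}M_i .$$
Then $M_i\ge\max(m_i,1)$.

**Step 1: Decomposing the tree.** We use the heavy path decomposition of Sleator and Tarjan (1983). Call the smaller child of a split of scale $i$ a *light node* of scale $i$, and regard the root as a light node of scale $J$. Light nodes of one scale are disjoint, since a light descendant has at most half the size of its ancestor. From each light node, follow the larger children down to a leaf. These *heavy paths* partition the nodes.

Let $F_i$ be the union of the leaves reached in this way from light nodes of scale $i$. The sets $F_i$ partition $\mathcal D_n$, and $F_i\in\mathcal U(\mathcal D_n,M_i,u_i)$. Each light node of scale $i$ lies in $F_0\cup\dots\cup F_i$.

**Step 2: Guessing where the small nodes are.** We generate random sets $V_J\supset\dots\supset V_j$ independently of the noise. Start with $V_J=\mathcal D_n$. For $i=J,\dots,j+1$, draw $A_i$ from Lemma 2 with parameters $(V_i,M_i,u_i,\delta_i)$, where $\delta_i=2^{-2(i-j)/3}$. Put $V_{i-1}=V_i\setminus A_i$.

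For a given tree of type $(j,m)$, say that draw $i$ succeeds if $A_i\subset F_i$ and $|F_i\setminus A_i|\le\delta_iu_i$. If all draws with index above $i$ succeed, then
$$V_i\supset F_0\cup\dots\cup F_i,\qquad|V_i|\le\sum_{l\le i}u_l+\sum_{l>i}\delta_lu_l\le C_1u_i.\tag{A.4}$$
Here we used $u_l=u_j2^{(1-\theta)(l-j)}$ and $1/3<\theta<1$. By Lemma 2, all draws succeed with probability at least
$$\exp\Big\{-Cm\sum_{i>j}2^{-(\theta-1/3)(i-j)}(i-j+1)\Big\}\ge e^{-C_2m}.\tag{A.5}$$
The constants $C_1$ and $C_2$ do not depend on $\tau$.

**Step 3: Finding a set with a large noise sum.** A split of scale $j$ has $|Z_s(\varepsilon)|\le2\cdot2^{j/2}|\bar\varepsilon_L-\bar\varepsilon_P|$. If it is not quiet, one of the nodes $L$ and $P$ has mean noise exceeding $\tau2^{-j/2}/4$ in absolute value. Choose such a node for each of these splits. For at least $m/4$ splits, the chosen means have the same sign. Keep the maximal nodes chosen for those splits, and let $U$ be their union. The kept nodes are disjoint and cover at least $m/4$ light nodes of scale $j$. Hence
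$$|U|\ge m2^j/4,\qquad|\varepsilon[U]|\ge\tau2^{-j/2}|U|/4.\tag{A.6}$$

Each heavy path contains at most one kept node, and such a path starts at a light node of some scale $i\ge j$. Therefore, if all draws succeed,
$$U\text{ is a disjoint union of sets }U_i\in\mathcal U(V_i,M_i,|U|),\qquad j\le i\le J.\tag{A.7}$$

**Step 4: Such a set is unlikely.** Fix any sets $V_j,\dots,V_J$ with $|V_i|\le C_1u_i$. Let $u=2^{l+j}m$ for an integer $l\ge-1$. By (A.2), the expected maximum of $|\varepsilon[U]|$ over sets of the form (A.7) with $|U|\le u$ is at most
$$C\sum_{i\ge j}\sqrt{M_iu\,(i-j+1)}\le C\sqrt{mu}.$$
If $u/2\le|U|\le u$, then (A.6) requires $|\varepsilon[U]|\ge(\tau/8)\sqrt{2^lmu}$. For large $\tau$, Gaussian concentration bounds the probability of this by $\exp(-\tau^22^lm/512)$. Summing over $l$, the probability that some set satisfies (A.6) and (A.7) is at most $e^{-c\tau^2m}$.

Whenever the noise admits a violating tree of type $(j,m)$, Steps 2 and 3 show that, with conditional probability at least $e^{-C_2m}$, the random sets $V_i$ satisfy the size bounds and such a set $U$ exists. By Fubini's theorem,
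$$\mathbb P\big(\text{some violating tree has type }(j,m)\big)\le e^{(C_2-c\tau^2)m}.$$
Finally, $m>a2^{(J-j)/3}$. Thus $m>a$, and each $m$ allows at most $3m$ values of $j$. The total probability is at most $\sum_{m>a}3m\,e^{(C_2-c\tau^2)m}$, which is at most $e^{-a}$ for large $\tau$. ∎

In the remaining proofs, $E(\theta,a)$ is the event that (3.1) holds for all trees, (A.3) holds for all $U$, and $\sum_z\varepsilon(z)^4\le4N$. By Chebyshev's inequality for the last condition, its probability is at least $1-2e^{-a}-96/N$. On this event, every split of every cell satisfies
$$|Z_s(\varepsilon)|\le\frac{|\varepsilon[L]|}{\sqrt{|L|}}+\frac{|\varepsilon[R]|}{\sqrt{|R|}}\le C\sqrt{a\log(2N/|L|)}.\tag{A.8}$$

### A.3 Proof of Theorem 3.2

Choose $\gamma<\gamma'<1-\theta<2/3$, put $\Lambda_\gamma=(\tau_\theta+1)^2$, and work on $E(\theta,\log N)$. Write $\rho=\rho(T)\ge1/N$. We have
$$\|w_T-f\|^2=\|f-f_T\|^2+\|\varepsilon_T\|^2\le\rho+\|\varepsilon_T\|^2 .$$
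Since $\|\varepsilon_T\|^2\le2$ and $|T|\le N$, we may assume $\rho\le1$.

A quiet split of $T$ has $|Z_s(f)|>1$. By Bessel's inequality, at most $N\|f-f_{T'}\|^2$ such splits lie outside a subtree $T'\preceq T$. So $T$ has at most $N\rho$ quiet splits. Also $q_j\le2^{-j}N$, and hence $2^{\theta j}q_j\le N\rho^{1-\theta}$. Since $|T|=1+\sum_jm_j$, inequality (3.1) gives
$$x:=\frac{|T|+\log N}{N}\le C\big(N^{\theta-1}\log N+\rho^{1-\theta}\big)\le C\rho^{\gamma'}.$$

It now suffices to show that $\|\varepsilon_T\|^2\le Cx\log^2(1/x)$ when $x\le1/2$. Let $\sqrt x\le t\le1/\sqrt x$, and let $y$ be the fraction of pixels at which $\varepsilon_T>t$. These pixels form a union of leaves, so (A.3) gives $t^2y\le Cx\log(2/y)$ if $y>0$. Treating $y\le x^2$ and $y>x^2$ separately, we obtain $y\le Cxt^{-2}\log(1/x)$. The same bound holds for $-\varepsilon_T$. Therefore
$$\|\varepsilon_T\|^2\le x+C\int_{\sqrt x}^{1/\sqrt x}\frac{x\log(1/x)}{t}\,dt+\frac xN\sum_z\varepsilon_T(z)^4\le Cx\log^2(1/x),$$
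where the last sum is at most $4N$ by Jensen's inequality. ∎

### A.4 Proof of Corollary 3.3

The loss has bounded second moment. It is thus enough to show that $\rho(T)\to0$ uniformly on the event of Section A.3. We adapt the greedy approximation argument of Cattaneo, Chandak and Klusowski (2024).

Fix an integer $D$. By Bessel's inequality, for some $d<D$ the splits at depth $d$ satisfy $\sum_sZ_s(f)^2\le N\|f\|_\infty^2/D$. Let $T'$ be $T$ truncated at depth $d$, so that $|T'|\le2^D$.

Let $P$ be a leaf of $T'$. If $T$ splits $P$ by $s$, then $Z_P^*(f)\le|Z_s(f)|+C\log N$ by (A.8). Otherwise $Z_P^*(f)\le\sqrt{\lambda_n}+C\log N$. Put $g=f-f_{T'}$. By (A.1) and the Cauchy–Schwarz inequality,
$$\sup_H|g[H\cap\mathcal D_n]|\le N\big(\|f\|_\infty D^{-1/2}+o(1)\big).$$
Since $\|g\|^2=N^{-1}\sum_zg(z)f(z)$, Lemma 4 and B2 give, for every $\psi\in C_c^\infty(\mathbb R^2)$,
$$\|g\|^2\le C_\psi\|f\|_\infty D^{-1/2}+\|f\|_\infty\|f-\psi\|_{L^2(\Omega)}+o(1).$$
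Choose first $\psi$ and then $D$ to make this arbitrarily small. Finally, $\rho(T)\le\|g\|^2+2^D/N$. ∎

### A.5 Proof of Theorem 3.6

Suppose $Nr_n\le K$, and let $P$ be a leaf with $k$ pixels. By (A.1),
$$\Big|\sum_{z\in P\cap H}(w(z)-\bar w_P)\Big|\le\tfrac12k\sqrt{r_n}\quad\text{for every half-plane }H.\tag{A.9}$$
A single residual is a difference of two such sums, so $|w-\bar w_P|\le k\sqrt K/n$ on $P$. It suffices to exclude leaves with $k>\eta n/\sqrt K$. Let $B$ be a large absolute constant. The next two estimates are uniform in $f$.

**Case 1: $\eta n/\sqrt K<k\le Bn$.** All values of $w$ on $P$ are within $2B\sqrt K$ of one another. For a fixed cell this has probability at most $\beta^{k-1}$, where $\beta=\beta(K)<1$. A cell is determined by its extreme points, so Lemma 1 with $p=1$ shows that there are at most $\exp(Cn^{2/3}\log n)$ cells. The probability of such a leaf tends to zero.

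**Case 2: $k>Bn$.** Choose $h\in\{1,\frac12,\frac14,\dots\}$ with $hN\le k<2hN$. By Pick's formula, $\operatorname{conv}P$ has area at least $h/4$. It contains a triangle of area at least $h/16$, whose inradius is then at least $h/32$. Shrink this triangle by one half about its incentre, and round its vertices to $(h/128)\mathbb Z^2$. The result is a triangle $\Delta\subset\operatorname{conv}P$ of area at least $h/256$, containing at most $2hN$ pixels. There are at most $Ch^{-6}$ such triangles.

Fix fifteen disjoint closed discs inside a reference triangle. On each, fix a smooth function with values in $[0,1]$, supported in the disc and equal to one near its centre. Transport these functions affinely to $\Delta$, obtaining $\psi_1,\dots,\psi_{15}$. Each equals one on an ellipse of area at least $ch$. For large $B$ this gives $\sum_z\psi_i(z)\ge chN-Cn\ge chN/2$.

The averages $Y_i=\sum_z\psi_i(z)w(z)/\sum_z\psi_i(z)$ are independent Gaussian variables with variances at least $1/(2hN)$. By (A.9) and Lemma 4, they must satisfy
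$$|Y_i-Y_1|\le C\sqrt{r_n},\qquad i=2,\dots,15.\tag{A.10}$$
For a fixed $\Delta$, this has probability at most $C(r_nhN)^7\le CK^7h^7$. Summing over $\Delta$ and $h$, a leaf in Case 2 with $h\le h_0$ exists with probability at most $CK^7h_0$.

Taking $h_0=1$ and letting $K\to0$ proves part 1.

For part 2, choose $h_0$ with $CK^7h_0\le1/4$. Only finitely many triangles have $h>h_0$. Add the function $z\mapsto v\cdot z/n$ to $f$, with $v$ uniform on the disc $|v|\le\xi$. For each of these triangles, $Y_2-Y_1$ changes by $v\cdot(z_2-z_1)/n$, where the weighted centroids $z_1$ and $z_2$ lie in fixed disjoint closed ellipses. If $\xi=\xi(K)$ is large, the probability that (A.10) holds for any of these triangles is at most $1/8$.

Consequently, for large $n$ there is a fixed $v$ with $|v|\le\xi$ under which $\max_z|\hat f_n-w|\le\eta$ has probability at least $1/2$. This event depends only on $w$. The likelihood ratio of the shifted model to the original one has second moment at most $e^{2\xi^2}$. The Cauchy–Schwarz inequality gives $p_n\ge e^{-2\xi^2}/4$. ∎

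### A.6 Proof of Theorem 3.7

The function $f$ is discontinuous on $\partial\Gamma\setminus\partial\Omega$, so $\mu(\partial\Gamma)=0$. Hence $\|\varepsilon\mathbb I_\Gamma\|^2\to\mu(\Gamma)$ in probability, and necessity follows from Theorem 3.6 with $\eta=1/2$.

Now let $Nr_n\to\infty$. We may assume that $f=0$ on $\Gamma$ and $f\ge b$ on $(G\cap\Omega)\setminus\Gamma$. For a split of a cell $P\subset G$, (2.1) and $f\ge0$ give
$$Z_s(f)^2\le2\max\big\{f[L]^2/|L|,\ f[P]^2/|P|\big\}.\tag{A.11}$$
Put $a_n=\min\{\sqrt{Nr_n},\log N\}\to\infty$. Fix any sequence of noise realizations in the events $E(1/2,a_n)$. Since the loss has bounded second moment, it suffices to show that every subsequence has a further subsequence along which the loss on $\Gamma$ tends to zero.

Steps 1–3 cover most of $\Gamma$ by finitely many nodes that contain very little signal. Steps 4 and 5 show that most of each such node survives as one leaf.

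**Step 1: A limit tree.** We compare the tree with a population tree, as do Scornet, Biau and Vert (2015). Extend each leaf by trivial splits along a fixed line missing $\Omega$. By a diagonal argument, assume that the splitting half-plane at every position in the infinite binary tree converges. The limits define nested partitions of $\Omega$, up to null sets, into closed convex polygons.

For a polygon $Q$ of positive area, with mean value $\bar f_Q$, define
$$g(Q,H)=\frac{\mu(Q)}{\mu(Q\cap H)\,\mu(Q\setminus H)}\Big(\int_{Q\cap H}(f-\bar f_Q)\Big)^2,$$
with value zero if either part is null. Under B2, Riemann sums of $f$ converge uniformly over convex sets. Also $Z_s(f)^2\le8\|f\|_\infty^2|L|$, and $Z_s(\varepsilon)=O(\log N)$ by (A.8). Hence $Z_s(w)^2/N\to g(Q,H)$ whenever the nodes converge to $Q$ and the half-planes converge to $H$. The limiting split therefore maximizes $g(Q,\cdot)$. At extended leaves this follows from $r_n\to0$.

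For almost every $x$, let $Q_t$ be the polygon of depth $t$ containing $x$. Put $\mu_t=\mu(Q_t)$, $\nu_t=\int_{Q_t}f$, $g_t=\max_Hg(Q_t,H)$ and $Q_\infty=\bigcap_tQ_t$. For uniformly distributed $x$, the sequence $\nu_t/\mu_t$ is a bounded martingale with conditional variances $g_t/\mu_t$. So $g_t/\mu_t\to0$ almost everywhere.

Let $\psi\ge0$ be smooth, compactly supported and positive at some $y\in Q_\infty$. Shrinking $Q_t$ towards $y$ shows that $\mu_t^{-1}\int_{Q_t}\psi$ is bounded away from zero. Lemma 4 and the integral form of (A.1) then give
$$\frac{\int_{Q_t}\psi f}{\int_{Q_t}\psi}-\frac{\nu_t}{\mu_t}\to0 .$$
Let $x$ be interior to $\Gamma$. Taking $\psi$ supported near $x$ gives $\nu_t/\mu_t\to0$. It follows that $Q_\infty$ contains no point of $G\setminus\bar\Gamma$, since $f\ge b$ near such a point. As $Q_\infty$ is connected, $Q_\infty\subset\bar\Gamma$. In particular, $Q_t\subset G$ eventually.

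**Step 2: Limits that are segments.** Consider the limits $Q_\infty\subset\bar\Gamma$ that are segments whose relative interior meets $\partial\Gamma$. We claim that they lie on countably many lines. By symmetry, consider nonvertical segments. Fix an interval $I$ with rational endpoints, and take the segments that extend over $I$ and meet $\partial\Gamma$ over its interior.

Two distinct limits lie in opposite closed half-planes, so they do not cross. They thus define a totally ordered family of affine functions on $I$. Let $\ell$ be one of them, meeting $\partial\Gamma$ at $y$ over the interior of $I$. By condition (b), there is a segment $(y,y']$ over the interior of $I$ that avoids $\bar\Gamma$. The point $y'$ is off the graph of $\ell$; suppose it is above. Every larger member of the family passes strictly above $y$ and avoids $(y,y']$, so it passes above $y'$.

Thus each of the distinct numbers $\int_I\ell$ is isolated from the others on at least one side. Such a set of real numbers is countable, which proves the claim.

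**Step 3: For almost every $x\in\Gamma$, $\nu_t/\mu_t^{13}\to0$.** If $Q_\infty$ has positive area, this follows from Step 1. If it is a point, then $\nu_t=0$ eventually. By Step 2, it remains to treat a segment whose relative interior lies in the interior of $\Gamma$, with $\nu_t>0$ for all large $t$.

Put $\zeta=10^{-5}$. The uniform distribution on $Q_t$, projected onto the direction of the segment, has a concave density. This density is at most $2/\operatorname{length}(Q_\infty)$. So, for large $t$, the set $Q_t\setminus\Gamma$ lies in two end caps, each of area at most $\zeta\mu_t$. One cap carries at least half of $\nu_t$, which gives
$$g_t\ge\nu_t^2/(16\zeta\mu_t).$$
Let the smaller child of $Q_t$ receive a fraction $\beta$ of $\mu_t$ and a fraction $\chi$ of $\nu_t$. The integral form of (A.11) gives $\beta\le32\zeta\chi^2$, and hence $\sqrt\beta\le\chi/28$.

Call a polygon *regular* if it lies in $G$, carries a positive integral of $f$, and satisfies this last inequality. Put $\Phi_t=\nu_t^{1/28}\mu_t^{-1/2}$. If $Q_t$ is regular, then
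$$\frac{\mathbb E(\Phi_{t+1}\mid Q_t)}{\Phi_t}=\sqrt\beta\,\chi^{1/28}+\sqrt{1-\beta}\,(1-\chi)^{1/28}\le\sqrt\beta+1-\frac{\chi}{28}\le1 .$$
Started at a regular polygon and stopped at the first irregular one, $\Phi_t$ is a nonnegative supermartingale, and so is almost surely bounded. There are countably many starting polygons. Hence $\nu_t=O(\mu_t^{14})$ for almost every $x$ whose polygons are eventually regular. Since $\mu_t\to0$ in the present case, the claim follows.

**Step 4: A lower bound on the gain.** For a cell $P\subset G$, write $\nu=\nu(P)=f[P]/N$ and $\alpha=|P|/N$. We claim that, for a small constant $c_1>0$,
$$0<\nu\le c_1\alpha^4\quad\Longrightarrow\quad Z_P^*(f)\ge c\sqrt N\,\nu^{23/24}.\tag{A.12}$$
The proof uses random sampling in the manner of Clarkson and Shor (1989).

Note that $\nu\ge b/N$. Let $z\in P$ have $f(z)>0$. If the disc of radius $d$ about $z$ lies in $\operatorname{conv}P$, then by condition (b) it contains a disc of radius $cd$ whose pixels all have $f\ge b$. Hence $d\le C(\sqrt\nu+1/n)\le C\sqrt\nu$. So $z$ lies in a closed half-plane containing at most $C_3\sqrt\nu N$ pixels of $P$.

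Put $t=1/(2C_3\sqrt\nu)$ and $k=Nt^{-5/6}$. Taking $c_1$ small makes $\alpha\sqrt t$ as large as we wish, and ensures $|P|>2k+n$. Keep each pixel of $P$ independently with probability $t/N\le1/2$. Each $z$ with $f(z)>0$ is outside the convex hull of the kept pixels with probability at least $1/2$.

Call the sample *exceptional* if it has fewer than two points, or if a line through two kept pixels bounds an open half-plane containing more than $k$ pixels of $P$ and no kept pixel. The mean sample size is $\alpha t$, and the second event has probability at most $t^2\exp(-t^{1/6})$. So the sample is exceptional with probability at most $1/4$.

Otherwise its hull is two-dimensional, because $|P|>2k+n$. The outside of the hull is then covered by one half-plane per edge, each containing at most $k$ pixels of $P$. Taking expectations and using Lemma 1,
$$N\nu/4\le Ct^{1/3}\max\{f[P\cap H]:|P\cap H|\le k\}.$$
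For a maximizing set $L=P\cap H$, we have $|L|\bar f_P\le N\nu t^{-5/6}/\alpha\le f[L]/2$. By (2.1), the corresponding split has $Z_s(f)\ge f[L]/(2\sqrt k)\ge c\sqrt N\nu t^{1/12}$. This proves (A.12).

**Step 5: Most of the node survives.** Let $\eta>0$ be small, depending only on $f$ and $\Gamma$. Take a limit polygon $Q\subset G$ of depth $D$ and area $\alpha>0$, with $\int_Qf<\eta\alpha^{13}$. For large $n$, the corresponding node $P_0$ lies in $G$, has $(\alpha+o(1))N$ pixels, and satisfies $\nu(P_0)\le\eta\alpha^{13}$.

Follow the larger children from $P_0$. Let $\mathcal S$ be the set of splits on this path whose parent has at least $\alpha N/2$ pixels. Call $s=(P,L,R)\in\mathcal S$ a *signal split* if $|Z_s(f)|\ge1$. By the greedy choice, (A.8) and (A.12), a signal split satisfies, for large $n$,
$$|Z_s(f)|\ge\max\big\{1,\ c\sqrt N\nu(P)^{23/24}-C\log N\big\}\ge c\sqrt N\,\nu(P)^{24/25}.$$
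For the last inequality, note that $\sqrt N\nu(P)^{24/25}>1$ implies $\sqrt N\nu(P)^{23/24}>N^{1/1152}$.

On the other hand, $f[P]/\sqrt{|P|}\le\sqrt2\,\eta^{1/25}\sqrt N\nu(P)^{24/25}$. For small $\eta$, the maximum in (A.11) is therefore attained by its first term. Consequently,
$$\sqrt{|L|/N}\le C\nu(L)\,\nu(P)^{-24/25}\le C\big(\nu(P)^{1/25}-\nu(R)^{1/25}\big).$$
The differences on the right are nonnegative and telescope along the path. Summing over signal splits,
$$\sum\sqrt{|L|}\le C\eta^{1/25}\sqrt{\alpha N},\qquad\sum|L|\le C\eta^{2/25}\alpha N.\tag{A.13}$$

Every split in $\mathcal S$ passed the threshold, so $|Z_s(w)|>a_n\sqrt{\alpha/2}$. For large $n$, every $\tau_{1/2}$-quiet split in $\mathcal S$ is thus a signal split. By (A.8), so is every split in $\mathcal S$ with $|L|\ge N/a_n^4$.

Apply (3.1), with $\theta=1/2$, to the tree consisting of $\mathcal S$ and the at most $D$ splits above $P_0$. By (A.13), this tree has $2^{j/2}q_j\le(D+C)\sqrt N$. Hence $m_j\le a_n2^{-j/2}\sqrt N$ for large $n$. The splits with $|L|<N/a_n^4$ therefore remove at most
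$$\sum_{j:\,2^j<N/a_n^4}2^{j+1}m_j\le CN/a_n$$
pixels. In total, $\mathcal S$ removes at most $(C\eta^{2/25}+o(1))\alpha N$ pixels from $P_0$.

The remaining node has more than $\alpha N/2$ pixels. It must be a leaf, since otherwise its split would belong to $\mathcal S$. On this leaf, $|\hat f_n|\le2\eta+o(1)$ by (A.3).

**Step 6: Conclusion.** By Steps 1 and 3, finitely many non-overlapping polygons as in Step 5 cover $\Gamma$ up to area $\eta$. So $|\hat f_n-f|\le2\eta+o(1)$ on $\Gamma$, except on at most $(C\eta^{2/25}+o(1))N$ pixels. Jensen's inequality gives $\sum_z(\hat f_n(z)-f(z))^4\le CN$. By the Cauchy–Schwarz inequality,
$$\limsup_n\|(\hat f_n-f)\mathbb I_\Gamma\|^2\le C\eta^{1/25}.$$
Letting $\eta\to0$ completes the proof. ∎
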